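\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\allowdisplaybreaks

\title{\bf A Nearly Sharp Threshold for Exact Finite Smoothing in Kernel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite smoothing algorithm of Tang, Gu and Wang computes kernel quantile regression exactly once its smoothing parameter $\gamma$ is small enough. Their guarantee requires $\gamma$ to lie below a quantity $\gamma^*$ that depends on the unknown solution. In this paper, we determine how small $\gamma$ has to be. For every kernel matrix and quantile level, if the responses have conditional densities at most $L$, then two smooth problems give an exact solution except with probability $12nL\gamma\sqrt{d(1+L\kappa/\lambda)}$. Here $n$ is the sample size, $\lambda$ is the penalty, $\kappa$ bounds the kernel, and $d$ is a log-determinant effective dimension. No uniqueness, margin or minimum eigenvalue condition is needed. A matching construction shows that the resulting threshold is optimal up to a power of $\log(L\kappa/\lambda)$. We also prove a refinement for Gaussian responses. With Gaussian noise, a bounded kernel and a fixed penalty, the true threshold has order $n^{-1}$, whereas $\gamma^*$ has order at most $n^{-2}$.
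\end{abstract}

\section{Introduction}

Kernel quantile regression \citep[KQR,][]{TLSS,LLZ} fits a conditional quantile function by minimizing a penalized check loss over a reproducing kernel Hilbert space. The kink of this loss makes the fit interpolate some observations, and finding those observations is the hard part of the computation. A finite smoothing algorithm rounds the kink over a window $[-\gamma,\gamma]$, guesses the interpolated observations from the smooth fit, and then enforces the guess. The idea goes back to \citet{MN} for $\ell_1$ regression. It was carried to box-constrained quadratic programs by \citet{MNP}, to linear quantile regression by \citet{Chen}, and to support vector machines and high-dimensional problems by \citet{WZ} and \citet{TZW}.

For KQR, this approach underlies the \texttt{fastkqr} algorithm of \citet{TGW}. Their main result (Theorems 2 and 3 there) says that the algorithm is exact whenever $\gamma<\gamma^*$, where $\gamma^*$ is defined through the residuals of the solution and the growth of the objective around it. This leaves the size of an adequate $\gamma$ undetermined. The size matters, because the curvature of the smoothed loss is $1/(2\gamma)$ and enters the convergence bound of the inner solver. Later work of \citet{DLZ} takes a different computational route, through an augmented Lagrangian method.

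The closest quantitative results that we know concern exact regularization of linear programs \citep{MM}, since smoothing the loss adds a quadratic regularizer to the dual. \citet{GN} give a deterministic formula for that threshold. \citet{FKPS} study Gaussian cost vectors and, on the cube, improve a bound of order $n^{-2}$ to the correct order $n^{-1}$. Their bounds are explicit under a membership condition on the normal cones, and otherwise involve the conditioning or facet measures of these cones. \citet{Fr} treats $0/1$ polytopes. In these works, the regularized solution coincides with an unregularized one. The dual of KQR is a quadratic program over a slice of the cube, whose solution in general moves with $\gamma$. What has to be controlled is the face that contains it.

Our first contribution is an explicit threshold for the unmodified algorithm. Let $L$ bound the conditional densities of the responses, let $\kappa$ bound the diagonal of the kernel, and let $d$ be the effective dimension in \eqref{eq:dD} below. We prove that, with probability at least $1-\delta$, every
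\[
 \gamma\le \frac{\delta}{12\,nL\sqrt{d\,(1+L\kappa/\lambda)}}
\]
gives an exact solution after at most two smooth problems. The right side does not involve the solution, which need not be unique.

Our second contribution is a lower bound showing that this dependence on $n$, $d$ and $\lambda$ is optimal up to logarithmic factors in $L\kappa/\lambda$. For Gaussian responses, we show that the dependence on $\lambda$ is milder. As an example, take Gaussian noise, the radial basis kernel on a fixed bounded domain, and any $\lambda\ge n^{-1/2}$. Up to logarithms, the true threshold is then $n^{-1}$, while $\gamma^*$ is at most $n^{-2}$.

Section~\ref{sec:main} states the threshold and the lower bound, Section~\ref{sec:gauss} treats Gaussian responses, and Section~\ref{sec:disc} describes what remains open. The proofs are in the supplementary material that follows the references.

\section{The Exactness Threshold}\label{sec:main}

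We recall the algorithm in Section~\ref{sec:alg} and compare its true threshold with $\gamma^*$ in Section~\ref{sec:det}. The main theorem is in Section~\ref{sec:upper}, and its optimality is the subject of Section~\ref{sec:lower}.

\subsection{The set expansion method}\label{sec:alg}

Let $n\ge3$, $\tau\in(0,1)$ and $\lambda>0$, and let $K$ be a positive semidefinite $n\times n$ kernel matrix. With residuals $r=y-b\one-K\alpha$, KQR minimizes
\[
 G(b,\alpha)=\frac1n\sum_{i=1}^n\rho_\tau(r_i)+\frac\lambda2\alpha^\top K\alpha,
 \qquad \rho_\tau(t)=t\{\tau-I(t<0)\}.
\]
The smooth objective of \citet{TGW} can be written as
\begin{equation}\label{eq:smooth}
 G^\gamma(b,\alpha)=G(b,\alpha)+\frac1{4n\gamma}\sum_{i=1}^n(\gamma-|r_i|)_+^2 .
\end{equation}
We identify vectors $\alpha$ with the same $K\alpha$. The penalty is then strictly convex, so two minimizers of $G$ or of $G^\gamma$ over an affine set can differ only in $b$.

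For $S\subseteq\{1,\ldots,n\}$, consider the problem
\begin{equation}\label{eq:PS}
 \min_{b,\alpha}\ G^\gamma(b,\alpha)\quad\text{subject to } r_i=0,\ i\in S,
\end{equation}
and put $\mathcal E(S)=\{i:|r_i|\le\gamma\}\supseteq S$, evaluated at a solution. The set expansion method starts from $S=\emptyset$ and replaces $S$ by $\mathcal E(S)$ until the two agree. We call $\gamma$ \emph{exact} if, whichever solutions are selected, every problem encountered is feasible and the last solution minimizes $G$. The \emph{exactness threshold} is
\[
 \Gamma=\sup\{\gamma\ge0:\text{every } s\in(0,\gamma]\text{ is exact}\}.
\]

\subsection{A deterministic comparison}\label{sec:det}

Suppose for now that $G$ has a unique minimizer, with residuals $\hat r$. Let $S_0=\{i:\hat r_i=0\}$ be its singular set and let $\gamma_0=\min_{i\notin S_0}|\hat r_i|$. Let $\rho$ be the infimum of $G-\min G$ over the points with $\|r-\hat r\|_\infty\ge\gamma_0/2$. The guarantee of \citet{TGW} is
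\[
 \Gamma\ge\gamma^*=\min\{\gamma_0/2,\,4\rho\}.
\]
Closer accounting in their argument already shows that $\gamma^*$ is conservative whenever few observations are interpolated.

\begin{proposition}\label{prop:det}
If $G$ has a unique minimizer and $|S_0|<n$, then $S_0\neq\emptyset$,
\[
 \gamma^*\le\frac{|S_0|}{n}\,\gamma_0,
 \qquad\text{and}\qquad
 \max\Bigl\{1,\frac{n}{2|S_0|}\Bigr\}\gamma^*\le\Gamma\le\gamma_0 .
\]
Moreover, no $\gamma\ge\gamma_0$ is exact.
\end{proposition}

Proposition~\ref{prop:det} still depends on the unknown solution. Removing this dependence takes a different argument.

\subsection{An explicit threshold}\label{sec:upper}

We regard $K$ as fixed, so a random design is handled by conditioning on the covariates. Our only assumption is the following.

\medskip\noindent\textbf{(A)} The vector $y$ has a density, and the conditional density of each $y_i$ given the other responses is at most $L$.\medskip

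Independent responses with densities at most $L$ satisfy (A), whatever their locations and tails. Define $\kappa=\max_iK_{ii}$ and
\begin{equation}\label{eq:dD}
 D=\frac{L\kappa}{\lambda},\qquad
 d=\min\Bigl\{n,\ 2+\log_2\det\Bigl(I+\frac{2L}{n\lambda}(K+\kappa\one\one^\top)\Bigr)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A) and let $\gamma>0$. Except on an event of probability at most
\begin{equation}\label{eq:main}
 12\,nL\gamma\sqrt{d(1+D)},
\end{equation}
every $s\in(0,\gamma]$ is exact, and the set expansion method with parameter $s$ stops after solving at most two problems of the form \eqref{eq:PS}. In particular, \eqref{eq:main} bounds $\P(\Gamma<\gamma)$.
\end{theorem}

The quantity $d$ is a version of the information gain of \citet{SKKS}. It enters as a bound on the expected number of residuals inside the smoothing window, the analogue of the count $|S_0|$ that \citet{LLZ} use for the degrees of freedom of KQR. The matrix added to $I$ in \eqref{eq:dD} has trace at most $4D$, so
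\begin{equation}\label{eq:dbounds}
 d\le2+6D,\qquad d\le2+(\operatorname{rank}K+1)\log_2(1+4D).
\end{equation}
Thus \eqref{eq:main} is at most $30nL\gamma(1+D)$ for every kernel.

For a fixed radial basis kernel on a fixed bounded subset of $\R^p$, we have $d=O(\log^{p+1}(2+D))$. To see this, cut the Taylor series of the exponential of the inner product at degree $O(\log(2+D))$. This splits $K$ into two positive semidefinite matrices, one of rank $O(\log^p(2+D))$ and one of trace at most $n/(1+D)$.

The proof of Theorem~\ref{thm:main} fixes all responses but one and asks whether the remaining response falls near a critical value. This device comes from the isolation lemma \citep{MVV} and its use in smoothed analysis \citep{BV}. Here the critical value moves with the smoothing parameter, and its speed involves inverses of kernel submatrices that may be nearly singular. We bound its expected speed by integrating Jacobians of the dual solution map, whose range lies in a unit cube.

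\subsection{A matching lower bound}\label{sec:lower}

The next theorem shows that the algorithm can indeed fail at the scale given by Theorem~\ref{thm:main}. The constant $C$ and those implicit in $\asymp$ are absolute.

\begin{theorem}\label{thm:lower}
Let $k\ge7$ and $1\le m\le2^k$ be integers, let $n\ge12(k+m)$ be odd, and let $\tau=1/2$. There are a kernel matrix, a penalty $\lambda$, and a law of $y$ satisfying (A) for some $L$, with
\[
 D\asymp k^34^k/m,\qquad m\le d\le Ck^2m,
\]
such that a nonrandom value
\[
 \gamma\le\frac{C\,(\log D)^{9/2}}{nL\sqrt{d(1+D)}}
\]
fails to be exact with probability at least $0.9$. When $m=1$, the responses are independent and uniformly distributed on intervals.
\end{theorem}

Since $\log D\asymp k$ and $d\le\min\{n,2+6D\}$ always holds, varying $k$ and $m$ covers the possible values of $(n,d,D)$ with $n\gtrsim\log D$, up to powers of $\log D$. No factor $\log n$ is lost. Taking $m=1$ and $k$ proportional to $n$ shows that $L\Gamma$ can be exponentially small in $n$ even for independent responses. A general polynomial bound must therefore depend on the penalty.

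The construction magnifies the bias of smoothing by repeatedly folding an interval onto half of itself. The folding idea is that of the polyhedral approximation of \citet{BN} and the sawtooth construction of \citet{Ya}. We realize the folds inside KQR in a way that tolerates noise in every response.

\section{Gaussian Responses}\label{sec:gauss}

The densities in Theorem~\ref{thm:lower} have jumps. For Gaussian responses, the factor $\sqrt{1+D}$ can be largely removed, at the price of another factor $\sqrt d$.

\begin{theorem}\label{thm:gauss}
Let the $y_i$ be independent normal variables with arbitrary means and standard deviations $\sigma_i\ge1/L$. Then Theorem~\ref{thm:main} also holds with \eqref{eq:main} replaced by
\[
 32\,nL\gamma\,d\sqrt R,\qquad\text{where } R=1+(1+D)\sqrt{8\log(2+D)/n}.
\]
\end{theorem}

Combining this bound with Proposition~\ref{prop:det} locates both $\Gamma$ and $\gamma^*$ in an ordinary regression model. The condition $n\tau\notin\mathbb Z$ below makes the minimizer unique, so that $\gamma^*$ is defined.

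\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:gauss}, fix $\tau$ and $L$, and suppose that the means and variances are uniformly bounded. Let $n\to\infty$ with $n\tau\notin\mathbb Z$ and $d=o(n)$. Then
\[
 \Gamma=O_P(n^{-1}),\qquad \Gamma^{-1}=O_P(nd\sqrt R),\qquad \gamma^*=O_P(d\,n^{-2}).
\]
If $D$ is bounded, then $\Gamma$ has exact order $n^{-1}$ in probability, and the first exact value in the schedule $\gamma=4^{-j}$, $j\ge0$, has $j=\log_4n+O_P(1)$.
\end{corollary}

For the radial basis kernel with $\lambda\ge n^{-1/2}$, the corollary gives $\Gamma^{-1}=O_P(n\log^{p+5/4}n)$ and $\gamma^*=O_P(n^{-2}\log^{p+1}n)$.

\section{Discussions}\label{sec:disc}

We have replaced the solution-dependent condition $\gamma<\gamma^*$ by an explicit threshold that is optimal under (A) up to logarithmic factors. As in the theorems of \citet{TGW}, the smooth subproblems are taken to be solved exactly.

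Several questions remain. For independent responses, Theorem~\ref{thm:lower} establishes optimality only when $d$ is polylogarithmic in $D$, because our examples with larger $d$ use dependence. We do not know whether Theorem~\ref{thm:gauss} is sharp when $\lambda$ is much smaller than $n^{-1/2}$. Finally, we have treated a single quantile level. In the non-crossing problem, each response drives several dual coordinates, and our argument does not apply as it stands.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:det}}

Let $(\hat b,\hat\alpha)$ be the minimizer. For $0<t\le\gamma_0$,
\[
 G(\hat b+t,\hat\alpha)+G(\hat b-t,\hat\alpha)-2G(\hat b,\hat\alpha)=|S_0|t/n .
\]
Uniqueness forces $S_0\ne\emptyset$, and $t=\gamma_0/2$ gives $\gamma^*\le4\rho\le|S_0|\gamma_0/n$. It follows that
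\[
 \gamma^\dagger:=\min\{\gamma_0/2,\ 4n\rho/|S_0|\}\ge\max\{1,n/(2|S_0|)\}\gamma^* .
\]

Let $\gamma<\gamma^\dagger$ and $S\subseteq S_0$. Then $(\hat b,\hat\alpha)$ is feasible for \eqref{eq:PS}, so by \eqref{eq:smooth} any solution $(\tilde b,\tilde\alpha)$ satisfies
\[
 G(\tilde b,\tilde\alpha)\le G^\gamma(\tilde b,\tilde\alpha)\le G^\gamma(\hat b,\hat\alpha)
 =\min G+\frac{|S_0|\gamma}{4n}<\min G+\rho .
\]
Hence $\|\tilde r-\hat r\|_\infty<\gamma_0/2$ and $\mathcal E(S)\subseteq S_0$. The method therefore stops at some $S=\mathcal E(S)\subseteq S_0$. On the feasible set of this last problem, $G^\gamma-G$ is constant near $(\tilde b,\tilde\alpha)$. By convexity, $(\tilde b,\tilde\alpha)$ minimizes $G$ on that set, which contains $(\hat b,\hat\alpha)$. Thus $\gamma$ is exact.

Conversely, if $\gamma$ is exact, the final set satisfies $\{i:|\hat r_i|\le\gamma\}=S\subseteq S_0$, so $\gamma<\gamma_0$. \qed

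\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

We may assume that $\gamma\le1/(12nL)$, since otherwise there is nothing to prove. Put
\[
 Q=\frac K{n\lambda},\qquad q=\frac{\kappa}{n\lambda},\qquad A=A_s=Q+2sI,\qquad z=y-(\tau-\half)Q\one .
\]
The vector $z$ satisfies (A). Averaging conditional densities and using the chain rule shows that $z_T$ has conditional density at most $L^{|T|}$ given the other coordinates, for every index set $T$. With $a=4q+4\gamma$ and the coordinate vectors $e_i$, we have for $s\le\gamma$
\begin{equation}\label{eq:a}
 (e_i-e_j)^\top A(e_i-e_j)\le a,\qquad nLa\le4(1+D).
\end{equation}

\paragraph{The dual problem.}
The smoothed loss with parameter $s$ has derivative $\tau-\half+u_i$ at $r_i$, where $u_i$ is $r_i/(2s)$ clipped to $[-\half,\half]$. Hence $(b,\alpha)$ minimizes $G^s$ if and only if $K\alpha=Q\{u+(\tau-\half)\one\}$ for some $u\in[-\half,\half]^n$ with $\one^\top u=n(\half-\tau)$ such that $v=z-Au$ satisfies
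\begin{equation}\label{eq:kkt}
 v_j\ge b\ \text{ if } u_j>-\half,\qquad v_j\le b\ \text{ if } u_j<\half .
\end{equation}
The residuals are then
\begin{equation}\label{eq:res}
 r=v-b\one+2su .
\end{equation}
Using subgradients, the same statements hold for $s=0$ and $G^0=G$. Conditions \eqref{eq:kkt} are the optimality conditions of
\begin{equation}\label{eq:dual}
 \min_u\ \half u^\top Au-z^\top u\quad\text{subject to } u\in[-\half,\half]^n,\ \ \one^\top u=n(\half-\tau).
\end{equation}

A \emph{frozen problem} is obtained from \eqref{eq:dual} by fixing at most two coordinates of $u$, possibly none, at nonrandom real values and dropping their box constraints. Its feasibility does not depend on $z$ or $s$. For $s>0$, strong convexity gives a feasible frozen problem a unique solution, which is locally Lipschitz in $(z,s)$. This solution does not depend on the frozen coordinates of $z$, and it is characterized by \eqref{eq:kkt} for the unfrozen $j$. Its \emph{free set} $F$ consists of the unfrozen $j$ with $|u_j|<\half$.

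Let $V_F$ be the space of vectors supported on $F$ with sum zero. Put $J=J_F=Z(Z^\top AZ)^{-1}Z^\top$, where the columns of $Z$ form a basis of $V_F$, and $J=0$ if $V_F=\{0\}$. Then $JAJ=J$, the matrix $JA$ is the identity on $V_F$, and
\begin{equation}\label{eq:J}
 g^\top J_Fg=\max_{h\in V_F}\,(2g^\top h-h^\top Ah).
\end{equation}
In particular, $J_F$ is positive semidefinite and increases with $F$.

The solution minimizes the objective over the affine hull of the smallest face containing it. For each of the finitely many faces, that minimizer is affine in $z$ with matrix $J_F$, and smooth in $s$ with derivative $-2J_Fu$. Two locally Lipschitz functions of one variable have the same derivative at almost every point where they agree. Therefore, almost everywhere on each line where only $z_j$ or only $s$ varies,
\begin{equation}\label{eq:der}
 \partial u_j/\partial z_j=J_{jj},\qquad \dot u:=\partial u/\partial s=-2Ju .
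\end{equation}

We first prove two moment bounds.

\begin{lemma}\label{lem:mom}
For every feasible frozen problem and $0<s\le1/(12nL)$, we have $\E\tr J\le nL$ and $\E|F|\le d$.
\end{lemma}

\begin{proof}
For an unfrozen $j$, we have $|u_j|\le\half$, so \eqref{eq:der} gives $\int J_{jj}\,dz_j\le1$. Since $J_{jj}\ge0$, (A) gives $\E J_{jj}\le L$. This proves the first bound.

Put $M=2A+2(q+2s)\one\one^\top$. Let $T$ be a nonempty set of unfrozen indices, fix the coordinates of $z$ outside $T$, and let $\Omega=\{z_T:T\subsetneq F\}$. The map $z_T\mapsto u_T$ is injective on $\Omega$. Indeed, $u_T$ determines the other coordinates of $u$ through a strictly convex problem that does not involve $z_T$. A free index outside $T$ then determines $b$, and $z_T=b\one+(Au)_T$.

On each piece of $\Omega$ corresponding to one face, this map is affine with matrix $(J_F)_{TT}$. Choose $j\in F\setminus T$, and let $Z$ have columns $e_l-e_j$, $l\in T$. Then
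\[
 Z^\top AZ\preceq2A_{TT}+2A_{jj}\one\one^\top\preceq M_{TT},
\]
and so
\[
 (J_F)_{TT}\succeq(J_{T\cup\{j\}})_{TT}=(Z^\top AZ)^{-1}\succeq(M_{TT})^{-1}.
\]
The images of the pieces are disjoint subsets of a unit cube. Hence $\Omega$ has volume at most $\det M_{TT}$, and $\P(T\subsetneq F)\le\det(LM_{TT})$. The last inequality is trivial for $T=\emptyset$. Summing principal minors gives
\[
 \E2^{|F|}-1=\sum_T\P(T\subsetneq F)\le\det(I+LM).
\]
Now $LM=X+Y$, where $X=2L(Q+q\one\one^\top)$ and $Y=4Ls(I+\one\one^\top)$. Since $\tr Y=8nLs\le2/3$, we have $\det(I+LM)\le e^{\tr Y}\det(I+X)\le2\det(I+X)$. Thus $\E2^{|F|}\le4\det(I+X)$. Jensen's inequality and $|F|\le n$ finish the proof.
\end{proof}

\paragraph{Critical values.}
Freeze $u_i=\half$. If this is infeasible, the solution of \eqref{eq:dual} never has $u_i=\half$, and we take the two events below to be empty. Otherwise, define from the frozen solution
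\begin{equation}\label{eq:t}
 t_{ij}(s)=z_j+(e_i-e_j)^\top A_su\quad(j\ne i),\qquad t_i(s)=\max\{t_{ij}(s):u_j<\half\}.
\end{equation}
These quantities do not depend on $z_i$, and $z_i-t_{ij}=v_i-v_j$. The maximum is over a nonempty set because $N:=\sum_{j\ne i}(u_j+\half)=n(1-\tau)-1$ is less than $n-1$. By \eqref{eq:kkt},
\begin{equation}\label{eq:crit}
 \text{the solution of \eqref{eq:dual} has } u_i=\half\quad\Longleftrightarrow\quad z_i\ge t_i(s),
\end{equation}
and in that case it equals the frozen solution.

Every $j$ with $t_{ij}>t_i$ has $u_j=\half$, so there are at most $N$ such indices. The indices with $t_{ij}\ge t_i$ include all $j\neq i$ with $u_j>-\half$ and at least one with $u_j<\half$, so there are more than $N$ of them. Thus $t_i$ is the $(\lfloor N\rfloor+1)$th largest of the $t_{ij}$. It is therefore locally Lipschitz in $s$, and for almost every $s$,
\begin{equation}\label{eq:tdot}
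 \dot t_i=2(u_i-u_j)-2(e_i-e_j)^\top AJu\qquad\text{for each $j$ with } t_{ij}=t_i .
\end{equation}
Since $J$ is supported on $F\times F$, we have $4(Ju)^\top A(Ju)=4u^\top Ju\le|F|\tr J$. The Cauchy--Schwarz inequality and \eqref{eq:a} give $|\dot t_i|\le2+(a|F|\tr J)^{1/2}$. A second use of that inequality, with Lemma~\ref{lem:mom}, yields
\begin{equation}\label{eq:tv}
 \E\int_0^\gamma|\dot t_i|\,ds\le\gamma\bigl\{2+2\sqrt{d(1+D)}\bigr\}.
\end{equation}

Let $t_i'=\min\{t_{ij}(\gamma):j\ne i,\ u_j=\half\}$, computed from the frozen solution at $s=\gamma$, with $\min\emptyset=\infty$. Define
\[
 \mathcal B_i=\Bigl\{\inf_{(0,\gamma]}t_i\le z_i\le\sup_{(0,\gamma]}t_i+\gamma\Bigr\},\qquad
 \mathcal B_i'=\{t_i'\le z_i\le t_i'+\gamma\}.
\]
By (A) and \eqref{eq:tv}, $\P(\mathcal B_i)\le L\gamma\{3+2\sqrt{d(1+D)}\}$ and $\P(\mathcal B_i')\le L\gamma$. The symmetry $(y,\tau)\mapsto(-y,1-\tau)$ gives corresponding events for $u_i=-\half$. The union $\mathcal B$ of all $4n$ events has probability at most $2nL\gamma\{4+2\sqrt{d(1+D)}\}$, which is at most \eqref{eq:main}.

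\paragraph{Exactness outside $\mathcal B$.}
Let $u^s$ now solve \eqref{eq:dual}, and put $v^s=z-A_su^s$. By \eqref{eq:crit} and its mirror image, the sets $U=\{i:u_i^s=\half\}$, $W=\{i:u_i^s=-\half\}$ and $F$ are the same for all $s\in(0,\gamma]$. Let $u^0$ be a limit point of $u^s$ as $s\downarrow0$, and put $v^0=z-Qu^0$. The definition of $\mathcal B_i$ gives, for all $s\in[0,\gamma]$,
\begin{equation}\label{eq:gap}
 v_i^s-v_j^s>\gamma\qquad\text{if } i\in U,\ j\notin U,\quad\text{or if } i\notin W,\ j\in W .
\end{equation}

Fix $s\in(0,\gamma]$. Suppose that a minimizer of $G$ has zero residuals on a nonempty set $S$ and absolute residuals greater than $s$ elsewhere. On the feasible set of \eqref{eq:PS}, we have $G^s\ge\min G+|S|s/(4n)$, with equality at this minimizer. It is the only solution of \eqref{eq:PS} with parameter $s$, because the constraints fix the intercept. So if $\mathcal E(\emptyset)=S$, the method stops with an exact solution at the second problem. We apply this observation in two cases.

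\begin{itemize}
\item Case 1: $F\ne\emptyset$. The intercept is the common value of $v_j^s$, $j\in F$. By \eqref{eq:res} and \eqref{eq:gap}, $\mathcal E(\emptyset)=F$. Letting $s\downarrow0$ in \eqref{eq:kkt} gives a minimizer of $G$ whose residuals vanish on $F$ and exceed $\gamma$ in absolute value elsewhere. The observation applies with $S=F$.

\item Case 2: $F=\emptyset$. Then $u^s=u^0$, $r=v^0-b\one$, and both $U$ and $W$ are nonempty. The optimal intercepts for $G^s$ form the interval $[\max_Wv^0+s,\ \min_Uv^0-s]$, which has positive length by \eqref{eq:gap}. Those for $G$ form $[\max_Wv^0,\min_Uv^0]$, with the same $K\alpha$. If an interior intercept is selected, then $\mathcal E(\emptyset)=\emptyset$ and the first solution already minimizes $G$.

Suppose that the right endpoint is selected, and let $i$ attain $\min_Uv^0$. If $|U|\ge2$, let $j$ attain $\min_{U\setminus\{i\}}v^0$. Then $z_j-t_j'=v_j^0-v_i^0\ge0$, and this exceeds $\gamma$ because $\mathcal B_j'$ does not occur. Hence $\mathcal E(\emptyset)=\{i\}$, and the observation applies to the minimizer of $G$ with $b=v_i^0$. The left endpoint is symmetric. \qed
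\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the linear kernel, so the fit is $b+x^\top\beta$ and the penalty is $\lambda\|\beta\|^2/2$. Since $n$ is odd and $\tau=1/2$, the KQR solution is unique for every $y$. The notation introduced in this proof is local to it.

\paragraph{The design.}
The covariates lie in $\R^{k+1}\oplus\R^{2m}$, where the first summand has basis $e_0,\ldots,e_k$. Let $\sigma\in\R^{2m}$ have entries $\sigma_j=(-1)^j$. In the second summand, choose vectors $\chi_1,\ldots,\chi_{2m}$ with Gram matrix
\[
 \Sigma=I-\frac{\one\one^\top}{2m}+\sigma\sigma^\top .
\]
Note that $\Sigma\one=0$ and that $\Sigma=I+\sigma\sigma^\top$ on $\one^\perp$. The observations are divided into groups $g$, each with a sign $\sigma_g$, a vector $\psi_g$ and a constant $c_g$:
\begin{center}
\begin{tabular}{llll}
\hline
group & $\sigma_g$ & $\psi_g$ & $c_g$\\ \hline
anchor, $g=0$ & $1$ & $0$ & $0$\\
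fold, $g=(l,\pm)$, $1\le l\le k$ & $1$ & $e_{l-1}\mp e_l$ & $2^{l-1}+2$\\
input, $g=j$, $1\le j\le2m$ & $\sigma_j$ & $2^{-k}e_k+\chi_j$ & $0$\\ \hline
\end{tabular}
\end{center}
Give each input group $\lfloor n/(4m)\rfloor\ge n/(8m)$ observations, and each other group $\lfloor n/(8k+4)\rfloor\ge n/(24k)$ observations. Distribute the rest so that the group sizes satisfy $\sum_g\sigma_gn_g=1$. Put
\[
 a_l=5(l+1)2^l,\qquad B=\frac{2^{k-1}a_k}{m},\qquad \Lambda=12B,\qquad \lambda=\frac1{n\Lambda},
\]
\[
 \mathbf a=\sum_{l<k}a_le_l+2a_ke_k,\qquad \beta^\circ=\mathbf a-\frac\Lambda2\sum_gn_g\psi_g .
\]
Since $m\le2^k$, we have $B\ge5m$ and $4B\ge10k2^k$. An observation $i$ in group $g$ has
\[
 x_i=\sigma_g\psi_g,\qquad y_i=\sigma_g(\psi_g^\top\beta^\circ-c_g+\xi_i),
\]
where the noise $\xi$ is specified later. Write $\beta-\beta^\circ=\theta=(\theta_0,\ldots,\theta_k,\omega)$, so that
\[
 \sigma_gr_i=\xi_i-c_g-\sigma_gb-\psi_g^\top\theta .
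\]

For a dual vector $u$, put $\pi_i=\half+\sigma_gu_i\in[0,1]$ and $\mu_g=\Lambda\sum_{i\in g}\pi_i$. The optimality conditions of KQR require $\pi_i=0$ when $\sigma_gr_i<0$ and $\pi_i=1$ when $\sigma_gr_i>0$, together with $\beta=\Lambda\sum_iu_ix_i$ and $\one^\top u=0$. The last two conditions read
\begin{equation}\label{eq:stat}
 \theta+\mathbf a=\sum_g\mu_g\psi_g,\qquad\sum_g\sigma_g\mu_g=\Lambda/2 .
\end{equation}
Let $\eta_g=\max_{i\in g}\xi_i$, and let $\bar\eta$ be the average of $\eta_j$ over the input groups. Call $\xi$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 |\bar\eta|\le1,\qquad|\eta_j|\le m\ \text{ for input groups},\qquad|\eta_g|\le1\ \text{ for the other groups}.
\end{equation}

\begin{lemma}\label{lem:fold}
For admissible $\xi$, the KQR solution has $b=\eta_0$, $\theta_k=2^k\bar\eta$ and $|\theta_0|\le5$. For each $l$, it interpolates an observation in one of the groups $(l,\pm)$. Every optimal dual vector has $\pi_i\le1/3$ on the input groups.
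\end{lemma}

\begin{proof}
We construct the solution. Set $b=\eta_0$ and $\theta_k=2^k\bar\eta$, and for $l=k,\ldots,1$ set
\begin{equation}\label{eq:fold}
 \theta_{l-1}=\max\{\eta_{l,+}+\theta_l,\ \eta_{l,-}-\theta_l\}-b-2^{l-1}-2 .
\end{equation}
The maximum minus $b$ lies in $[-2,|\theta_l|+2]$. Downward induction gives $|\theta_l|\le2^l+4\le5\cdot2^l$.

Let $\eta=(\eta_1,\ldots,\eta_{2m})^\top$, let $\nu\in\one^\perp$ solve $\Sigma\nu=\eta-\bar\eta\one-b\sigma$, and set $\omega=\sum_j\nu_j\chi_j$. Multiplying the equation by $\sigma^\top$ gives $(1+2m)\sigma^\top\nu=\sigma^\top\eta-2mb$. Hence
\begin{equation}\label{eq:nu}
 |\sigma^\top\nu|\le m+1\le B,\qquad|\nu_j|\le2m+3\le B .
\end{equation}
By construction, $\sigma_gr_i\le0$ for all observations. Equality holds at a maximizer of $\xi_i$ in the anchor group, in every input group, and in every fold group that attains the maximum in \eqref{eq:fold}.

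It remains to find multipliers. Put $P_l=\mu_{l,+}+\mu_{l,-}$ and $P_l'=\mu_{l,+}-\mu_{l,-}$ for $1\le l\le k$. Put also $P_0'=0$ and $P_{k+1}=2^{1-k}m\bar\mu$, where $\bar\mu$ is the average input multiplier. The first equation in \eqref{eq:stat} is equivalent to $\mu_j=\bar\mu+\nu_j$ on the input groups together with
\[
 P_{l+1}=a_l+\theta_l+P_l'\quad(0\le l<k),\qquad P_{k+1}=2a_k+\theta_k+P_k' .
\]
We have $a_0=5$ and $a_l=2a_{l-1}+5\cdot2^l$. As long as $|P_l'|\le P_l$ at each level, upward induction therefore gives
\begin{equation}\label{eq:P}
 |\theta_l+P_l'|\le a_l\ \ (l\le k),\qquad0\le P_{l+1}\le2a_l\ \ (l<k),\qquad B\le\bar\mu\le3B .
\end{equation}
We may thus define $P_1,\ldots,P_k$ in turn, assigning each to a group that attains the maximum in \eqref{eq:fold}. By \eqref{eq:nu} and \eqref{eq:P}, the input multipliers lie in $[0,4B]$, and $\sum_{l\le k}P_l\le10k2^k\le4B$. The second equation in \eqref{eq:stat} gives $\mu_0=6B-\sum_{l\le k}P_l-\sigma^\top\nu\in[B,7B]$. So all $\mu_g$ lie in $[0,\Lambda]$. Setting $\pi_i=\mu_g/\Lambda$ at one maximizer in each group, and $\pi_i=0$ elsewhere, satisfies all the optimality conditions.

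Any other optimal dual vector satisfies \eqref{eq:stat} with the same $\theta$ and has $|P_l'|\le P_l$. It therefore obeys \eqref{eq:P}, so $\mu_j\le4B=\Lambda/3$ on the input groups.
\end{proof}

\paragraph{Failure of the method.}
Let $\gamma=2^{6-k}\le1/2$, and suppose that $\xi$ satisfies \eqref{eq:adm} with all right sides halved. Let $(\tilde b,\tilde\theta)$ minimize $G^\gamma$, with dual vector $u$. By \eqref{eq:kkt}, it is the KQR solution for the responses $y-2\gamma u$, with the same dual vector. These responses have noise
\[
 \tilde\xi_i=\xi_i+2\gamma(\half-\pi_i),
\]
which is admissible because $|\tilde\xi_i-\xi_i|\le\gamma$. Lemma~\ref{lem:fold} thus applies to both $\xi$ and $\tilde\xi$. It gives $\tilde\xi_i\ge\xi_i+\gamma/3$ on the input groups. Writing $(b,\theta)$ for the KQR solution at $\xi$ and $\delta_l=\tilde\theta_l-\theta_l$, we obtain
\[
 |\tilde b-b|\le\gamma,\qquad|\delta_0|\le10,\qquad\delta_k\ge2^k\gamma/3>21 .
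\]

For each $l$, the lemma also gives an observation $i$ in a group $(l,\pm)$ whose smoothed residual is $2\gamma u_i$. It belongs to $\mathcal E(\emptyset)$. If $\gamma$ were exact, the KQR solution would interpolate it, because the sets only grow. The two fitted values at $i$ would then differ by at most $\gamma$, that is,
\[
 |\tilde b-b+\delta_{l-1}\mp\delta_l|\le\gamma .
\]
This implies $|\delta_l|\le|\delta_{l-1}|+2\gamma$ for all $l$, and so $|\delta_k|\le10+2k\gamma\le17$, a contradiction. Hence $\gamma$ is not exact.

\paragraph{The noise.}
Put $L_0=48k^2/n$. Under a reference law $\P_0$, let $\epsilon_1,\ldots,\epsilon_n$ be independent and uniform on $[-1/L_0,0]$. For an input group $j$, let $X_j=\max\{-m/2,\max_{i\in j}\epsilon_i\}$, and let $\bar X\in[-m/2,0]$ be the average of the $X_j$. Choose an interval $[c-\frac14,c+\frac14]\subseteq[-m/2,0]$ that contains $\bar X$ with the largest probability $p^*$ among intervals of length $1/2$. Then $p^*\ge1/m$. Let $\P$ have density with respect to $\P_0$ proportional to
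\[
 w=\exp\bigl\{-16\,(|\bar X-c|-\tfrac14)_+\bigr\}.
\]
Set $\xi_i=\epsilon_i-c$ on the input groups and $\xi_i=\epsilon_i$ elsewhere. Changing one $\epsilon_i$ changes $\bar X$ by at most $1/4$, so (A) holds with $L=e^4L_0$. If $m=1$, then $w\equiv1$ and the responses are independent and uniform.

The normalizing constant of $w$ is at least $p^*$. Splitting the range of $\bar X$ into intervals of length $1/2$ gives
\[
 \P(|\bar X-c|>\half)\le2\sum_{h\ge0}e^{-4-8h}<0.04 .
\]
Since $\P\le m\P_0$, the probability that some input group has $\max\epsilon_i<-m/2$ is at most $2m^2e^{-nL_0/16}\le2\cdot4^ke^{-3k^2}<0.01$. The other groups are unaffected by $w$, and the probability that one of them has $\eta_g<-1/2$ is at most $(2k+1)e^{-k}<0.02$. Outside these three events, \eqref{eq:adm} holds with its right sides halved. So $\gamma$ fails to be exact with probability at least $0.9$.

\paragraph{The parameters.}
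We have $\kappa=2$, so $D=2nL\Lambda\asymp k^34^k/m$ and $\log D\asymp k$. The rank of $K$ is at most $k+1+2m$, and \eqref{eq:dbounds} gives $d\le Ck^2m$. The matrix $\Sigma$ has $2m-1$ eigenvalues at least one, so $K$ has $2m-1$ eigenvalues at least $n/(8m)$. As $2L\Lambda n/(8m)\ge1$, it follows that $d\ge m$. Finally,
\[
 nL\gamma\sqrt{d(1+D)}\le Ck^22^{-k}\sqrt{k^2m\cdot k^34^k/m}=Ck^{9/2},
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We keep the notation and events of Section~\ref{sec:pmain}, and may again assume that $\gamma\le1/(12nL)$. Only the bound on $\P(\mathcal B_i)$ changes. Let $\varphi_i\le L$ be the density of $z_i$. By independence,
\begin{equation}\label{eq:coarea}
 \P(\mathcal B_i)\le L\gamma+\E\int_0^\gamma\varphi_i(t_i)\,|\dot t_i|\,ds .
\end{equation}

\paragraph{A finer bound on the speed.}
For a nonempty set $T\not\ni i$, define
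\[
 c_i(T)=\min\{h^\top Ah:h\in V_{T\cup\{i\}},\ h_i=1\}\le a,
\]
and put $c_i(\emptyset)=0$. By \eqref{eq:J}, $(J_{T\cup\{i\}})_{ii}=1/c_i(T)$ for nonempty $T$. We claim that, in the problem with $u_i=\half$ frozen and for almost every $s$,
\begin{equation}\label{eq:fine}
 |\dot t_i|\le2+2\sum_{l\in F}\sqrt{J_{ll}\,c_i(F\setminus\{l\})}.
\end{equation}
If $|F|\le1$, then $J=0$ and this follows from \eqref{eq:tdot}. Otherwise take $j\in F$, so that $t_i=t_{ij}$, and put $w=JA(e_i-e_j)\in V_F$. Since $\one^\top w=0$, \eqref{eq:tdot} gives
\[
 |\dot t_i|\le2+\|w\|_1\le2+2\sum_{l\in F\setminus\{j\}}|w_l| .
\]
For such an $l$, let $h$ attain $c_i(F\setminus\{l\})$. The vector $h-e_i+e_j$ lies in $V_F$ and has $l$th coordinate zero. As $JA$ is the identity on $V_F$, we get $w_l=e_l^\top JAh$. The Cauchy--Schwarz inequality gives $w_l^2\le J_{ll}\,h^\top Ah$, which proves \eqref{eq:fine}.

\paragraph{Two changes of variables.}
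Fix $s$ and $l\ne i$. Freeze $(u_i,u_l)=(\xi,\zeta)$, and let $F'$ be the resulting free set. If $F'\ne\emptyset$, let $t$ be the common value of $z_j+(e_i-e_j)^\top Au$ over $j\in F'$. Define
\[
 g_{il}(\xi,\zeta)=\E\{\varphi_i(t)\,c_i(F')\},
\]
where the integrand is zero if $F'=\emptyset$ or the problem is infeasible.

When only $u_i=\half$ is frozen, the solution also solves the doubly frozen problem at $(\half,u_l)$, with $F'=F\setminus\{l\}$. By \eqref{eq:der}, the nondecreasing substitution $\zeta=u_l(z_l)$ has $d\zeta=J_{ll}\,dz_l$. Hence
\begin{equation}\label{eq:g1}
 \E\{\varphi_i(t_i)\,J_{ll}\,c_i(F\setminus\{l\})\}\le L\int_{-1/2}^{1/2}g_{il}(\half,\zeta)\,d\zeta .
\end{equation}

Next freeze only $u_l=\zeta$, and fix the coordinates of $z$ other than $z_i$. If $|\xi|<\half$ and the doubly frozen problem has $F'\ne\emptyset$, then by \eqref{eq:kkt} we have $u_i=\xi$ exactly when $z_i=t$. At such points, the substitution $\xi=u_i(z_i)$ has $d\xi=dz_i/c_i(F')$. So $\int_{-1/2}^{1/2}g_{il}(\xi,\zeta)\,d\xi$ is at most the probability that $i$ is free in this singly frozen problem. Lemma~\ref{lem:mom} gives
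\begin{equation}\label{eq:g2}
 \sum_{i\ne l}\int_{-1/2}^{1/2}g_{il}(\xi,\zeta)\,d\xi\le d\qquad\text{for every }\zeta\in\R .
\end{equation}

\paragraph{Moving $u_i$ off the boundary.}
Let $\ell=\sqrt{2\log(2+D)}\ge1$, so that $R=1+2\ell(1+D)/\sqrt n$. For $0\le\Delta\le1/R$, put $h=\Delta A(e_l-e_i)$. Since $|Q_{jj'}|\le q$ for all $j,j'$,
\[
 L\|h\|\le\Delta L(2q\sqrt n+3s)\le2\Delta(1+D)/\sqrt n\le1/\ell .
\]
If $u$ solves the problem frozen at $(\half,\zeta)$ for $z$, then $u+\Delta(e_l-e_i)$ solves the problem frozen at $(\half-\Delta,\zeta+\Delta)$ for $z+h$, because $v$ and $\one^\top u$ are unchanged. The set $F'$ is the same, and $t$ becomes $t+h_i$. After this translation, the integrand of $g_{il}(\half-\Delta,\zeta+\Delta)$ is that of $g_{il}(\half,\zeta)$ multiplied by
\[
 \exp\Bigl(-X-Y-\sum_{j\ne l}\frac{h_j^2}{2\sigma_j^2}\Bigr),\qquad
 X=\frac{h_i(t-\E z_i)}{\sigma_i^2},\quad Y=\sum_{j\ne i,l}\frac{h_j(z_j-\E z_j)}{\sigma_j^2}.
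\]
This factor is at least $e^{-3}$ unless $X>1$ or $Y>1$. If $X>1$, then $|t-\E z_i|>\ell\sigma_i$ and $\varphi_i(t)\le Le^{-\ell^2/2}$. The variable $Y$ is centered normal with variance at most $\ell^{-2}$, so $\P(Y>1)\le e^{-\ell^2/2}$. By \eqref{eq:a}, the two exceptions contribute at most $2Lae^{-\ell^2/2}\le8/n$ to $g_{il}(\half,\zeta)$. Therefore
\[
 g_{il}(\half,\zeta)\le e^3g_{il}(\half-\Delta,\zeta+\Delta)+8/n .
\]
Average over $\Delta\in[0,1/R]$, integrate over $\zeta$, and sum over $i$. The arguments on the right stay in $[-\half,\half]\times[-\half,\frac32]$, so \eqref{eq:g2} gives
\begin{equation}\label{eq:g3}
 \sum_{i\ne l}\int_{-1/2}^{1/2}g_{il}(\half,\zeta)\,d\zeta\le2e^3Rd+8\le49Rd .
\end{equation}

By the Cauchy--Schwarz inequality, Lemma~\ref{lem:mom}, \eqref{eq:g1} and \eqref{eq:g3},
\[
 \sum_i\E\Bigl\{\varphi_i(t_i)\sum_{l\in F}\sqrt{J_{ll}\,c_i(F\setminus\{l\})}\Bigr\}
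 \le(nLd)^{1/2}(49nLRd)^{1/2}=7nLd\sqrt R .
\]
Now \eqref{eq:coarea} and \eqref{eq:fine} give $\sum_i\P(\mathcal B_i)\le nL\gamma(3+14d\sqrt R)$. Adding the events $\mathcal B_i'$ and the mirror images, and using $d\ge2$, we conclude that
$\P(\mathcal B)\le2nL\gamma(4+14d\sqrt R)\le32nL\gamma d\sqrt R$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The bound on $\Gamma^{-1}$ follows from Theorem~\ref{thm:gauss}. Since $\sum_i(u_i+\half)=n(1-\tau)$ is not an integer, Case 1 of Section~\ref{sec:pmain} applies, and $S_0=F$ outside $\mathcal B$. Letting $\gamma\downarrow0$ and using Lemma~\ref{lem:mom} gives $\E|S_0|\le d$. By Proposition~\ref{prop:det}, it remains to show that $\gamma_0=O_P(1/n)$.

For a partition $(U,S,W)$ of the indices, obtain $\bar G$ from $G$ by replacing $\rho_\tau(r_i)$ with $\tau r_i$ on $U$ and with $(\tau-1)r_i$ on $W$. The minimizers of $\bar G$ depend only on $y_S$. The KQR residuals are positive on $U$, zero on $S$ and negative on $W$ if and only if $\bar G$ has a unique minimizer and its residuals have these signs. This is because $G$ and $\bar G$ are convex and agree near any point with these signs. Consequently, given the sign pattern and $y_{S_0}$, the fitted values $f_i$ are determined. The remaining responses are then independent, each with its original law truncated to a half-line that ends at $f_i$.

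The inequality $\min G\le G(0,0)$ gives $\min\{\tau,1-\tau\}\sum_i|\hat r_i|\le\sum_i|y_i|$, so $\E\sum_i|f_i|=O(n)$. Given $\varepsilon>0$, Markov's inequality provides a constant $C_\varepsilon$ such that, with probability at least $1-\varepsilon-4d/n$, at least $n/2$ indices outside $S_0$ have $|f_i|\le C_\varepsilon$. The response densities are bounded below by some $c_\varepsilon>0$ on $[-C_\varepsilon-1,C_\varepsilon+1]$. Each of these indices thus has $|\hat r_i|\le t$ with conditional probability at least $c_\varepsilon t$, for $0<t\le1$. Hence
\[
 \P(\gamma_0>t)\le\varepsilon+4d/n+e^{-c_\varepsilon nt/2},
\]
which proves that $\gamma_0=O_P(1/n)$.

If $D$ is bounded, so are $d$ and $R$, and both $\Gamma$ and $\gamma_0$ have exact order $n^{-1}$ in probability. Every $4^{-j}<\Gamma$ is exact and no $4^{-j}\ge\gamma_0$ is, which gives the last claim. \qed

\end{document}
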